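\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Cheap Bootstrap Is Asymptotically Inadmissible\\ with Three or More Resamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cheap Bootstrap builds a confidence interval from a fixed number $B$ of resamples, at the price of a Student-$t$ width that existing theory identifies as optimal. We show that for $B\geq3$ it can be improved at every regular problem at once. Keeping the budget and the interval formula, we tilt the later resamples according to the outputs of the earlier ones. In the large-sample limit this gives strictly higher coverage and strictly smaller mean width for every non-degenerate Hadamard differentiable functional. At confidence levels of at least $85\%$, the excess width at each fixed problem can be reduced from order $1/B$ to $o(1/B)$. We also prove a converse for procedures that are equivariant under affine changes of the output. If such a procedure is non-adaptive or has $B\leq2$, and is never worse than the Cheap Bootstrap, then it cannot be uniformly shorter on any neighborhood of a mean estimation problem with infinite support.
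\end{abstract}

\section{Introduction}

When every model fit is expensive, a confidence interval must be built from a handful of fits. The Cheap Bootstrap of \cite{lam} does this with the original estimate and $B$ resample estimates, for any $B\geq1$. Its coverage is asymptotically exact, but it is wide. At the $95\%$ level, its mean width exceeds that of the known-variance interval by $417\%$ for $B=1$, by $50\%$ for $B=3$, and by $11\%$ for $B=10$.

This inflation looks unavoidable. \cite{helam} show that batching, the batched jackknife and weighted Cheap Bootstraps all lead to the same Student width, and that this width is optimal in a broad class of two-stage procedures. One could do better at a particular functional by guessing its influence function, but one would expect to pay for the guess at other functionals. This paper asks whether that payment is necessary, that is, whether the Cheap Bootstrap is admissible.

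For $B\geq3$ it is not. We construct \emph{steered} resamples, which are ordinary resamples whose weights are tilted slightly so that some chosen features of the data have prescribed means. The prescription for the later resamples depends on the outputs of the earlier ones. At levels of at least $95\%$, an explicit rule of this kind is asymptotically never worse than the Cheap Bootstrap, in either coverage or mean width. It is strictly better in both once the features are correlated with the influence function. With three resamples and a perfect feature, the inflation at level $95\%$ drops from $50\%$ to $15\%$. Random features make the improvement strict for every non-degenerate Hadamard differentiable functional. As $B$ grows, a variant removes the entire leading term of the inflation at each fixed problem.

Our second result shows that adaptivity and the third resample are both needed, among procedures that do not depend on the origin and unit of the output. It allows arbitrary data-dependent weights and arbitrary equivariant interval formulas. The two results come from one identity, which expresses the changes in width and in coverage as integrals of a single function against two positive measures. Without adaptivity these integrals are multiplicative convolutions. Convolutions commute, and this forces any gain to be matched by a loss elsewhere. Adaptivity breaks the convolution structure, and an equivariant procedure can first adapt at its fourth evaluation.

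We end the introduction with related work. Extensions of the Cheap Bootstrap address high dimension (\citealp{lamliu}), sampling without replacement (\citealp{ohl}) and higher-order coverage (\citealp{hly}). Quantile-based intervals with finitely many resamples are studied by \cite{paul}. The closest result on width is that of \cite{helam}, which we discuss in Section \ref{sec:compare}. Reducing bootstrap simulation error by balancing, or by a linear control variate, goes back to \cite{dhs} and \cite{efron}. The Orthogonal Bootstrap of \cite{liu} does so using a computable influence function, and \cite{hutch} use a related low-dimensional splitting in trace estimation. These works concern Monte Carlo error, whereas we seek domination at a fixed $B$ with features that may be useless. Our tilt is the linear calibration of survey sampling (\citealp{ds}), and our random features are those of \cite{rr}. \cite{gc} improve the classical $t$-interval by giving up translation equivariance, which we keep. The threshold three recalls \cite{stein}, although here the target is a scalar and the improvement lies in the design.

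Section \ref{sec:basic} describes the method and its guarantees, and Section \ref{sec:theory} develops the theory. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:discussion} discusses limitations. The Appendix contains the remaining proofs.

\section{Steered Cheap Bootstrap Confidence Intervals}\label{sec:basic}

Let $X_1,\ldots,X_n$ be i.i.d.\ from a distribution $P$ on $\mathbb R^d$, with empirical distribution $\hat P_n$. The target is $\psi(P)\in\mathbb R$, and $\hat\psi_n=\psi(\hat P_n)$. We write $Pf=\int f\,dP$. We use the following condition, which is implied by that of Proposition 2 in \cite{lam}.

\begin{assumption}[Regular problem]\label{reg}
There is a $P$-Donsker class $\mathcal F$, with finite envelope and $\sup_{f\in\mathcal F}|Pf|<\infty$, such that $\psi$ is Hadamard differentiable at $P\in\ell^\infty(\mathcal F)$, tangentially to the elements that are uniformly continuous in the standard deviation semimetric. Moreover, $\sigma^2:=Var(\psi'_P(\mathbb G))>0$, where $\mathbb G$ is the $P$-Brownian bridge.
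\end{assumption}

The variable $\psi_P'(\mathbb G)$ lies in the closed linear span of the $\mathbb Gf$. It therefore equals $\mathbb G\varphi$ for an influence function $\varphi$ with $P\varphi=0$ and $P\varphi^2=\sigma^2$.

Fix a level $1-\alpha$. Let $t$ and $z$ be the $(1-\alpha/2)$-quantiles of $t_B$ and $N(0,1)$. Given resample estimates $\psi_n^{*b}$, put $D_b=\psi_n^{*b}-\hat\psi_n$ and
\begin{equation}
\mathcal I=\big[\hat\psi_n-tS,\ \hat\psi_n+tS\big],\qquad S^2=\frac1B\sum_{b=1}^BD_b^2.\label{CI}
\end{equation}
The Cheap Bootstrap is \eqref{CI} with ordinary resamples. For any interval with half-width $H_n$, define the \emph{asymptotic mean half-width}
$$L(\psi,P)=\lim_{K\to\infty}\limsup_{n\to\infty}E\min\{\sqrt nH_n/\sigma,\,K\}.$$
This is the mean of the limit law of $\sqrt nH_n/\sigma$ when that law exists. For the Cheap Bootstrap it equals $L_B:=tE\chi_B/\sqrt B$ at every regular problem (\citealp{lam}, Section 3.3).

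We keep \eqref{CI} and change only the resamples. Choose bounded measurable \emph{features} $g=(g_1,\ldots,g_k)$. Standardize them as $\hat g=\hat\Sigma^{-1/2}(g-\hat P_ng)$, where $\hat\Sigma$ is their empirical covariance and inverses are Moore--Penrose. For each $b$, draw an ordinary resample with empirical distribution $P_n^{*b}$, pick a vector $a_b\in\mathbb R^k$, and evaluate $\psi_n^{*b}=\psi(Q_b)$, where
\begin{equation}
\frac{dQ_b}{dP_n^{*b}}=1+\Big(\frac{a_b}{\sqrt n}-P_n^{*b}\hat g\Big)^{\!\top}\big(\hat g-P_n^{*b}\hat g\big).\label{tilt}
\end{equation}
The weights sum to one, and the factor \eqref{tilt} is uniformly $1+O_p(n^{-1/2})$. If some weight is negative, which has vanishing probability, we use $Q_b=P_n^{*b}$.

Our explicit \emph{steering rule} has parameters $1\leq k\leq B/3$ and $3/2\leq c\leq B/2$. Let $e_1,\ldots,e_k$ be the standard basis of $\mathbb R^k$. For $j=1,\ldots,k$, set
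\begin{equation}
a_j=\sqrt{3k/2}\,e_j,\qquad a_{k+j}=0,\qquad a_{2k+j}=\sqrt{B-c-3k/2+2cV}\,e_j,\label{rule}
\end{equation}
where $V=\sum_{b=k+1}^{2k}D_b^2\big/\sum_{b=1}^{2k}D_b^2$, with $0/0=0$. Set $a_b=0$ for $b>3k$. For $B=3$ the rule reads
$$a_1=\sqrt{3/2},\qquad a_2=0,\qquad a_3=\sqrt{\frac{3D_2^2}{D_1^2+D_2^2}}.$$
Fixing the $a_b$ removes some Monte Carlo variation from $S$, which raises coverage. The first two resamples indicate how much the feature matters, and the third spends part of the surplus coverage on a shorter interval.

Let $\omega\in[0,1]$ be the fraction of the variance of $\varphi$ explained by its linear regression on $g$. The procedure does not know $\omega$.

\begin{theorem}[An explicit dominating rule]\label{explicit}
Let $B\geq3$ and $t^2\geq3B/(B-2)$; the latter holds whenever $\alpha\leq0.05$. Use rule \eqref{rule} with $c=3/2$ and any $k\leq B/3$ bounded features. Under Assumption \ref{reg},
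$$\lim_{n\to\infty}\mathbb P(\psi(P)\in\mathcal I)\geq1-\alpha\qquad\text{and}\qquad L(\psi,P)\leq L_B.$$
Both inequalities are strict if $\omega>0$. If $\omega=1$, then $L(\psi,P)=t\sqrt{1-3/(2B)}$.
\end{theorem}

A strict improvement needs neither a good guess of $\varphi$ nor a restriction on the level.

\begin{theorem}[Strict improvement at every regular problem]\label{strict}
For every $B\geq3$ and $\alpha\in(0,1)$, there is a randomized choice of features and of the $a_b$ such that, for every $(\psi,P)$ satisfying Assumption \ref{reg},
$$\lim_{n\to\infty}\mathbb P(\psi(P)\in\mathcal I)>1-\alpha\qquad\text{and}\qquad L(\psi,P)<L_B.$$
\end{theorem}

The expansions $t=z\{1+(1+z^2)/(4B)\}+O(B^{-2})$ and $E\chi_B/\sqrt B=1-1/(4B)+O(B^{-2})$ give $L_B=z+z^3/(4B)+O(B^{-2})$. The middle term can be removed.

\begin{theorem}[Removal of the leading inflation term]\label{large}
If $\alpha\leq0.15$, the procedures in Theorem \ref{strict}, one for each $B\geq3$, can be chosen so that
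$$L(\psi,P)=z+o(1/B)\qquad\text{as }B\to\infty$$
for each fixed $(\psi,P)$ satisfying Assumption \ref{reg}.
\end{theorem}

Here $n\to\infty$ is taken first, and no uniformity in $(\psi,P)$ is asserted.

\subsection{Comparisons with Existing Optimality Results}\label{sec:compare}

In \cite{helam}, the evaluations come from a batching or resampling scheme fixed in advance, and have a joint normal limit whose covariance is known up to scale. The Student interval is then shortest among asymptotically unbiased intervals given by location- and scale-equivariant formulas. Our results do not contradict this. Steering is sequential, its limit is not jointly normal, and its intervals overcover. Section \ref{sec:lower} shows that the first of these differences is the essential one.

\subsection{A Basic Numerical Illustration}

Table \ref{tab} evaluates the formulas of Theorem \ref{explicit} in the best case $\omega=1$. This case arises, for example, for any smooth function of means whose components are used as the features. At $\omega=0$ the two methods have the same limit.

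\begin{table}[ht]
\caption{Limiting performance at nominal level $95\%$, computed from closed forms. Inflation is relative to $z=1.96$.}
\centering
\begin{tabular}{c|cc|ccc}
&\multicolumn{2}{c|}{Cheap Bootstrap}&\multicolumn{3}{c}{Steered, $c=3/2$, $\omega=1$}\\
$B$&Half-width&Inflation&Half-width&Inflation&Coverage\\\hline
3&2.93&49.6\%&2.25&14.8\%&97.6\%\\
4&2.61&33.2\%&2.19&12.0\%&97.2\%\\
6&2.35&19.8\%&2.12&8.1\%&96.6\%\\
10&2.17&10.9\%&2.05&4.8\%&96.0\%\\
20&2.06&5.1\%&2.01&2.4\%&95.5\%
\end{tabular}\label{tab}
\end{table}

\section{Theory of Steered Resampling}\label{sec:theory}

\subsection{The Limit Model and a Transform Identity}

In this section a \emph{rule} chooses $a_b$ from an independent random seed and $(D_1,\ldots,D_{b-1})$, and is unchanged when these differences are multiplied by a common nonzero constant. Let $\bar g=\Sigma^{-1/2}(g-Pg)$ with $\Sigma=Cov_P(g)$, and let $u=P(\bar g\varphi)/\sigma$. Then $\|u\|^2=\omega$. With $Z_0,\ldots,Z_B$ i.i.d.\ $N(0,1)$, define recursively
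\begin{equation}
Y_b=a_b(Y_1,\ldots,Y_{b-1})^\top u+\sqrt{1-\omega}\,Z_b,\qquad b=1,\ldots,B.\label{model}
\end{equation}

\begin{proposition}[Joint limit of original and steered estimates]\label{limit}
Suppose Assumption \ref{reg} holds and each $a_b$ is almost surely continuous at $(Y_1,\ldots,Y_{b-1})$. Then
$$\frac{\sqrt n}{\sigma}\big(\hat\psi_n-\psi(P),D_1,\ldots,D_B\big)\Rightarrow(Z_0,Y_1,\ldots,Y_B).$$
\end{proposition}

The proof is in Appendix \ref{app:limit}. Rule \eqref{rule} meets the continuity condition because $(Y_1,\ldots,Y_k)\neq0$ almost surely. Put $R=\|Y\|$ and $h(x)=2\Phi(x)-1$. Since $Z_0$ is independent of $Y$, the limiting coverage is $Eh(tR/\sqrt B)$, and $L=tER/\sqrt B$. When $\omega=0$ we have $R\sim\chi_B$, as for the Cheap Bootstrap.

For $\tau\in(0,1)$ and $0<\omega<1$, we use throughout the notation
\begin{equation}
s=\frac{\tau}{1-\tau},\quad y=\omega\tau,\quad x=\frac{y}{1-y},\quad
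\kappa=\frac{\omega(1-\tau)}{(1-\omega)(1-y)}=\frac{x(1+x)}{s-x}.\label{notation}
\end{equation}
Let $E_\kappa$ denote expectation in \eqref{model} with the noise coefficient replaced by $1$ and $u$ rescaled to have squared norm $\kappa$. We need two positive measures on $(0,1)$. The first is
$$\mu_1(d\tau)=(2\pi)^{-1/2}\tau^{-3/2}(1-\tau)^{(B-1)/2}\,d\tau.$$
The second, $\mu_2$, is the image of the finite measure $(2/\pi)(1+s)^{-B/2}d\theta$ on $(0,\pi/2)$ under $\tau=s/(1+s)$, where $s=t^2/(B\sin^2\theta)$. It has a positive density on $\{s>t^2/B\}$ and vanishes elsewhere.

\begin{proposition}[Width and coverage through one function]\label{identity}
Let $0<\omega<1$, and suppose $\sum_ba_ba_b^\top=AI_k$ for a random scalar $A$. Set $\Lambda(\tau)=(1+x)^{B/2}E_\kappa e^{-xA/2}$. Then
\begin{equation}
E\chi_B-ER=\int(\Lambda-1)\,d\mu_1,\qquad
1-\alpha-Eh(tR/\sqrt B)=\int(\Lambda-1)\,d\mu_2.\label{two}
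\end{equation}
\end{proposition}

\begin{proof}
Put $r^2=1-\omega$ and $q=1+sr^2$. For real $v$ and $m$,
$$\frac{(v-m)^2}{r^2}+sv^2=\frac{q(v-m/q)^2}{r^2}+\frac{sm^2}{q}.$$
Condition on the seed and apply this, with $m=a_b^\top u$, to each factor of the joint density of $Y$. Since $\sum_b(a_b^\top u)^2=\omega A$, we get
$$Ee^{-sR^2/2}=q^{-B/2}E'e^{-s\omega A/(2q)},$$
where $E'$ refers to \eqref{model} with signal $u/q$ and noise coefficient $r/\sqrt q$. The squared signal-to-noise ratio there is $\omega/(qr^2)=\kappa$. By scale invariance of the rule, $E'$ may be replaced by $E_\kappa$. Also $s\omega/q=x$ and $q=(1+s)/(1+x)$. Hence
$$Ee^{-sR^2/2}-Ee^{-s\chi_B^2/2}=(1+s)^{-B/2}(\Lambda-1).$$
Now \eqref{two} follows from the representations
$$R=\int_0^\infty\frac{1-e^{-sR^2/2}}{\sqrt{2\pi}\,s^{3/2}}\,ds,\qquad
1-h(v)=\frac2\pi\int_0^{\pi/2}e^{-v^2/(2\sin^2\theta)}\,d\theta\quad(v\geq0),$$
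the second of which is the formula of \cite{craig}.
\end{proof}

Rule \eqref{rule} has $A=B-c+2cV$. At $\omega=1$ it gives $V=0$ and $R^2=B-c$. Thus \eqref{two} and the bounds below also hold at $\omega=1$, with $x=s$ and $\kappa=\infty$.

\begin{lemma}[The steering statistic]\label{V}
Under rule \eqref{rule}, for every $\theta\geq0$,
$$E_\kappa(1-2V)\geq\frac{3\kappa}{8+3\kappa},\qquad
E_\kappa e^{-\theta V}\leq\Big(1+\frac{\theta}{1+3\kappa/4}\Big)^{-1/2}.$$
\end{lemma}

\begin{proof}
The sum $\sum_{b\leq k}Y_b^2$ is noncentral $\chi_k^2$ with noncentrality $3k\kappa/2$. So $V\sim\text{Beta}(k/2,k/2+J)$ given a Poisson variable $J$ with mean $\lambda=3k\kappa/4$. By Jensen's inequality,
$$E_\kappa(1-2V)=E\frac{J}{k+J}=E\frac{\lambda}{k+1+J}\geq\frac{\lambda}{2k+\lambda}=\frac{3\kappa}{8+3\kappa}.$$
Given $J$, let $\Gamma\sim\text{Gamma}(k+J)$ be independent of $V$, so that $V\Gamma\sim\text{Gamma}(k/2)$. The inequalities of Jensen and Bernoulli give
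$$E[e^{-\theta V}|J]\leq E[e^{-\theta V\Gamma/(k+J)}|J]=\Big(1+\frac{\theta}{k+J}\Big)^{-k/2}\leq\Big(\frac{k+J}{k+J+k\theta}\Big)^{1/2}.$$
The last expression is concave in $J$, so its mean is at most its value at $J=\lambda$.
\end{proof}

Write $\zeta(x)=x-\log(1+x)$. Differentiation shows that, for $x>0$,
\begin{equation}
\frac{x^2}{2+2x}\leq\frac{3x^2}{6+4x}<\zeta(x)\leq\frac{x^2}{2+x}.\label{zeta}
\end{equation}
Lemma \ref{V}, with Jensen's inequality on the left and $\theta=cx$ on the right, yields
\begin{equation}
\frac{3c\kappa x}{8+3\kappa}-B\zeta(x)\leq2\log\Lambda\leq cx-B\zeta(x)-\log(1+v),\qquad v=\frac{cx}{1+3\kappa/4}.\label{sandwich}
\end{equation}

\subsection{Interval Tightness}

\begin{lemma}[Smaller mean width]\label{width}
Under rule \eqref{rule}, $ER<E\chi_B$ whenever $\omega>0$.
\end{lemma}

\begin{proof}
From \eqref{notation}, $1-\tau\leq1-y$ and $c\geq3/2$, we have
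$$\frac{3c\kappa}{8+3\kappa}\geq\frac{3c\,\omega(1-\tau)}{(8-5\omega)(1-y)}\geq\frac98\cdot\frac{\omega}{2-\omega}\cdot\frac{1-\tau}{1-y}.$$
By \eqref{zeta}, $\zeta(x)/x\leq y/(2-y)\leq\omega\tau/(2-\omega)$. Using $\Lambda-1\geq\log\Lambda$ in \eqref{two}, and then \eqref{sandwich}, we obtain
\begin{equation}
E\chi_B-ER\geq\frac{\omega^2}{2(2-\omega)}\int\Big(\frac98\cdot\frac{1-\tau}{1-y}-B\tau\Big)d\nu,\qquad d\nu=\frac{\tau}{1-y}\,d\mu_1.\label{gain}
\end{equation}
The function $\tau^{1/2}(1-\tau)^{(B+1)/2}/(1-\omega\tau)$ vanishes at both ends of $(0,1)$. Integrating its derivative gives
$$\int\Big(\frac{(1-\tau)(1+y)}{1-y}-(B+1)\tau\Big)d\nu=0.$$
After this is subtracted, the integral in \eqref{gain} becomes
$$\int\Big(\frac18\cdot\frac{1-\tau}{1-y}+\frac{\tau-y}{1-y}\Big)d\nu,$$
which is positive because $y\leq\tau$.
\end{proof}

\subsection{Coverage}

\begin{proof}[Proof of Theorem \ref{explicit}]
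The case $\omega=0$ is immediate. The width statements follow from Lemma \ref{width} and from $R^2=B-3/2$ at $\omega=1$. For coverage with $\omega>0$, by \eqref{two} it suffices to show that $\Lambda<1$ whenever $s\geq3/(B-2)$, since this range carries $\mu_2$.

Put $p=(B-2)x/3$. By \eqref{zeta},
\begin{equation}
\frac32x-B\zeta(x)<\frac{9x(1-p)}{2(3+2x)}.\label{first}
\end{equation}
If $p\geq1$, then \eqref{sandwich} already gives $\Lambda<1$. If $p<1$, then $s\geq x/p$ and \eqref{notation} give $\kappa\leq p(1+x)/(1-p)$. Therefore
$$\log(1+v)\geq\frac{2v}{2+v}=\frac{6x}{4+3x+3\kappa}\geq\frac{6x(1-p)}{4+3x-p}\geq\frac{9x(1-p)}{2(3+2x)},$$
where the last step uses $p\geq x/3$, that is, $B\geq3$. Together with \eqref{sandwich} and \eqref{first}, this gives $\Lambda<1$.

It remains to check the condition on $t$ for $\alpha\leq0.05$. For $B=3$ we have $t^2>10>9$, and for $B=4$ we have $t^2>7>6$. For $5\leq B\leq9$ we have $t^2>5.1>3B/(B-2)$. For $B\geq10$ we have $t^2>3.84>3B/(B-2)$.
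\end{proof}

The proofs of Theorems \ref{strict} and \ref{large} are in Appendix \ref{app:strict}.

\section{Limits of Improvement}\label{sec:lower}

A \emph{procedure with budget $B$} makes $B+1$ evaluations $\psi_b=\psi(Q_b)$, $b=0,\ldots,B$. Each $Q_b$ is a weighted empirical distribution whose weights are real and sum to one. It is chosen measurably from the data, an independent seed $U$ and the earlier outputs. We do not require $Q_0=\hat P_n$. The interval is a measurable function of the data, $U$ and all the outputs. All these choices may depend on $n$.

The procedure is \emph{non-adaptive} if the $Q_b$ ignore the outputs. It is \emph{equivariant} if replacing every $\psi_b$ by $\lambda\psi_b+\mu$, with $\lambda\neq0$, leaves the $Q_b$ unchanged and transforms the interval by the same map. The Cheap Bootstrap, batching and all our steered procedures are equivariant.

The lower bound uses only the means $\psi(Q)=Qf$, with $f$ bounded and $Var_Pf>0$. These problems satisfy Assumption \ref{reg}. We write $L(f,P)$ for the asymptotic mean half-width.

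\begin{theorem}[No improvement without adaptivity or with $B\leq2$]\label{lower}
Let $\alpha\in(0,1)$ and $B\geq1$. Consider an equivariant procedure with budget $B$ that is non-adaptive or has $B\leq2$. Suppose that, for every mean problem $(f,P)$, its coverage has $\liminf$ at least $1-\alpha$ and $L(f,P)\leq L_B$. Then, for every mean problem $(f_0,P_0)$ such that $P_0$ has infinite support, and every $\delta>0$,
$$\sup\big\{L(f,P):\ \|f-f_0\|_{L^2(P_0)}<\delta,\ \|dP/dP_0-1\|_\infty<\delta\big\}=L_B.$$
\end{theorem}

The supremum over a neighborhood is the usual guard against superefficiency at isolated problems. For the procedures of Theorems \ref{explicit} and \ref{strict}, $L(f,P)$ is continuous in this topology, because $\omega$ is. Their gains do persist on neighborhoods, so Theorem \ref{lower} fails for adaptive procedures at every $B\geq3$.

\subsection{Rigidity of Non-Adaptive Designs}

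Put $c_0=t/\sqrt B$, and let $Z\sim N(0,I_B)$.

\begin{lemma}[Rigidity]\label{rigid}
Let $a$ be a random vector in $\mathbb R^B$ independent of $Z$, and let $R_\omega=\|\sqrt\omega\,a+\sqrt{1-\omega}\,Z\|$. Suppose that $ER_\omega\leq E\chi_B$ and $Eh(c_0R_\omega)\geq1-\alpha$ for all rational $\omega\in(0,1)$. Then $ER_\omega=E\chi_B$ for all $\omega\in(0,1)$.
\end{lemma}

\begin{proof}
The first hypothesis gives $E\|a\|<\infty$. Hence $\Delta_1(\omega)=E\chi_B-ER_\omega$ and $\Delta_2(\omega)=1-\alpha-Eh(c_0R_\omega)$ are continuous, with $\Delta_1\geq0\geq\Delta_2$ on $(0,1)$.

Apply Proposition \ref{identity} with $k=1$ and $A=\|a\|^2$. The law of $A$ does not depend on $\kappa$, so $\Lambda-1$ is a function $G(y)$ of $y=\omega\tau$ alone. Thus $\Delta_i(\omega)=\int G(\omega\tau)\mu_i(d\tau)$.

Fix $\omega<1$. For $y\leq\omega$ we have $|G(y)|\leq C(y+E\min\{1,yA\})$ for a constant $C$. This bound is increasing in $y$, and it is $\mu_1$-integrable because $E\sqrt A<\infty$. As $\mu_2$ is finite, Fubini's theorem gives
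$$0\leq\int\Delta_1(\omega\tau)\,\mu_2(d\tau)=\iint G(\omega\tau\tau')\,\mu_1(d\tau')\mu_2(d\tau)=\int\Delta_2(\omega\tau')\,\mu_1(d\tau')\leq0.$$
So $\Delta_1(\omega\tau)=0$ for $\mu_2$-almost every $\tau$. Letting $\tau\uparrow1$ gives $\Delta_1(\omega)=0$.
\end{proof}

\begin{lemma}[The interval formula is forced]\label{forced}
Let $w_m:\mathbb R^B\to[0,\infty]$ be random functions, positively homogeneous of degree one and independent of $Z$. Suppose $W_m=w_m(Z)$ satisfies
\begin{equation}
\limsup_mE\min\{W_m,K\}\leq L_B\ \text{ for all }K,\qquad\liminf_mEh(W_m)\geq1-\alpha.\label{good}
\end{equation}
Then $w_m(Z)/\|Z\|\to c_0$ in probability.
\end{lemma}

\begin{proof}
The ratio equals $w_m(Z/\|Z\|)$, so it is independent of $\|Z\|$. Let $C$ be a subsequential weak limit in $[0,\infty]$. By \eqref{good}, $EC\leq c_0$ and $E\bar h(C)\geq\bar h(c_0)$, where $\bar h(v)=Eh(v\chi_B)$. Since $\bar h$ is strictly increasing and strictly concave, $C=c_0$ almost surely.
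\end{proof}

\subsection{Reduction of an Arbitrary Procedure}

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose instead that $L\leq L_B-\eta$ on the neighborhood, for some $\eta>0$. After shrinking $\delta$, we may take $f_0$ to be a simple function whose level sets have positive $P_0$-probability. By equivariance, and adjusting $\delta$ again, we may assume $P_0f_0=0$ and $P_0f_0^2=1$.

\medskip\noindent\underline{Step 1. Priors.}
For large $m$, split the level sets of $f_0$ into $m+1$ cells of positive probability. This is possible because $P_0$ has infinite support. Let $\mathcal H_m\subset L^2(P_0)$ be the $m$-dimensional space of mean-zero functions that are constant on cells. Draw $dP/dP_0-1$ uniformly from $\{v\in\mathcal H_m:\|v\|_\infty<1/m\}$. Independently, draw
$$f=uf_0+r\gamma/\sqrt m,$$
where $\gamma$ is standard Gaussian in $\mathcal H_m$. We use two countable families of laws for $(u,r)$:
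\begin{itemize}
\item[(I)] $(u,r)=(\sqrt\omega,\sqrt{1-\omega})$, with $\omega\in[0,1)$ rational;
\item[(II)] $r=1$ and $u\sim N(0,\epsilon^2)$ independently, with $\epsilon=2^{-i}$, $i=0,1,\ldots$
\end{itemize}

Let $W=\sqrt nH_n/\sqrt{Var_Pf}$. For fixed $m$ and each of these priors, we claim that
\begin{equation}
\limsup_nE\min\{W,m\}\leq EL(f,P),\qquad\liminf_nEh(W)\geq1-\alpha.\label{prior}
\end{equation}
The first inequality is the reverse Fatou lemma. For the second, the likelihood of $P$ is multinomial, and its prior density is constant on an open set. By the Bernstein--von Mises theorem (\citealp{vdv}, Theorem 10.1), the law of $\sqrt n(Pf-\hat P_nf)$ given $f$, the data and $U$ is within $o_p(1)$ of $N(0,Var_{\hat P_n}f)$ in total variation. The interval is determined by the conditioning variables, and a centered interval has the largest normal probability for its length. So the conditional coverage is at most $h(W)+o_p(1)$. By Fatou's lemma, the average coverage has $\liminf$ at least $1-\alpha$. This proves \eqref{prior}.

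Enumerate the laws of type (I). Choose $n=n_m$ so that both bounds in \eqref{prior} hold up to $1/m$ for the first $m$ of them, and for the laws of type (II) with $i\leq m$. All limits below are as $m\to\infty$.

\medskip\noindent\underline{Step 2. A Gaussian model.}
The linear functionals $f\mapsto(Q_b-Q_0)f$ on $\mathcal H_m$ are almost surely determined by the data and $U$. For non-adaptive procedures this is the definition. For $B\leq2$, equivariance makes $Q_1$ independent of $\psi_0$, and lets $Q_2$ depend on $(\psi_0,\psi_1)$ only through the event $\psi_0=\psi_1$. Since $f$ has a density on $\mathcal H_m$, this event almost surely coincides with the event that $Q_1-Q_0$ annihilates $\mathcal H_m$.

From the data and $U$, choose orthonormal $v_1,\ldots,v_B\in\mathcal H_m$ whose span contains the representers of these functionals. Put $Y_b=\sqrt m\langle f,v_b\rangle$ and $a_b=\sqrt m\langle f_0,v_b\rangle$. Then
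$$Y=ua+rZ,$$
where $Z\sim N(0,I_B)$ is independent of $u$, the data and $U$. The differences $\psi_b-\psi_0$ are linear in $Y$. By equivariance, $\sqrt nH_n=w_m(Y)$ for a positively homogeneous function $w_m$ determined by the data and $U$. The law of $(a,w_m)$ is the same under all our priors.

For each law of type (I), $Var_Pf\to1$ in probability. The same holds along any sequence of laws of type (II) with $i=i_m\to\infty$ and $i_m\leq m$. In these cases $W_m=w_m(Y)$ therefore satisfies \eqref{good}.

\medskip\noindent\underline{Step 3. The sequence $\|a\|$ is tight.}
Otherwise, along a subsequence, we can choose $\epsilon=2^{-i_m}\to0$ with $1\leq i_m\leq m$ such that $\mathbb P(\epsilon\|a\|\geq1)$ stays bounded away from zero. Under the corresponding law of type (II), $Y$ is conditionally $N(0,\Sigma_\epsilon)$, where $\Sigma_\epsilon=I+\epsilon^2aa^\top$. Lemma \ref{forced}, applied to $w_m(\Sigma_\epsilon^{1/2}\cdot)$, gives
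$$w_m(Y)/\|\Sigma_\epsilon^{-1/2}Y\|\to c_0\quad\text{in probability}.$$
The analogous statement holds under the law with $2\epsilon$. The density of $N(0,\Sigma_\epsilon)$ is at most twice that of $N(0,\Sigma_{2\epsilon})$, so both limits hold under the law with $\epsilon$. Hence
$$\|\Sigma_{2\epsilon}^{-1/2}\Sigma_\epsilon^{1/2}Z\|/\|Z\|\to1\quad\text{in probability}.$$
But when $\epsilon\|a\|\geq1$, this matrix multiplies the component along $a$ by at most $\sqrt{2/5}$ and fixes the orthogonal components. This is a contradiction.

\medskip\noindent\underline{Step 4. Conclusion.}
Pass to a subsequence along which $a$ converges weakly, and define $R_\omega$ from the limit as in Lemma \ref{rigid}. Lemma \ref{forced}, under the type (I) law with $\omega=0$, gives $w_m(Z)/\|Z\|\to c_0$ in probability.

For rational $\omega\in(0,1)$, the conditional density of $Y$ relative to $N(0,I_B)$ is at most $(1-\omega)^{-B/2}e^{\|a\|^2/2}$. By tightness, $w_m(Y)/\|Y\|\to c_0$ under this law too, so $w_m(Y)\Rightarrow c_0R_\omega$. By \eqref{good}, the hypotheses of Lemma \ref{rigid} hold. Thus $c_0ER_\omega=L_B$ for all $\omega\in(0,1)$.

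On the other hand, $\|f-f_0\|_{L^2(P_0)}^2\to2-2\sqrt\omega$ in probability. For rational $\omega$ close to $1$, the prior probability of the neighborhood therefore tends to one. The first bound in \eqref{prior} then gives $c_0ER_\omega\leq L_B-\eta$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:discussion}

Among equivariant procedures, the Student width can be improved on a neighborhood, at no cost elsewhere, exactly when $B\geq3$, and then only by adaptive resampling. Three matters are left open.

\medskip\noindent\emph{Size of the gain: }The gain vanishes as $\omega\to0$, and random features may explain little in high dimension. A substantial gain at small $B$ calls for informative features, such as the truncated influence function of a simpler model. We do not claim that rule \eqref{rule} is itself admissible.

\medskip\noindent\emph{Finite samples: }All our comparisons are between limits as $n\to\infty$. We have not studied how the tilt \eqref{tilt} affects higher-order coverage error.

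\medskip\noindent\emph{Non-equivariant procedures: }A procedure that compares outputs with a fixed unit can adapt one evaluation earlier. Theorem \ref{lower} does not cover such procedures.

\appendix

\section{Proof of Proposition \ref{limit}}\label{app:limit}

Let $\mathbb G_n=\sqrt n(\hat P_n-P)$ and $\mathbb G_n^{*b}=\sqrt n(P_n^{*b}-\hat P_n)$. The product of a Donsker class with bounded means and a bounded function is Donsker (\citealp{vw}, Example 2.10.10). So the union of $\mathcal F$, the features and the classes $g_j\mathcal F$ is Donsker. On a Donsker class with finite envelope, the bootstrap process converges conditionally to the Brownian bridge (\citealp{vdv}, Theorem 23.7). As the resamples are conditionally independent, $(\mathbb G_n,\mathbb G_n^{*1},\ldots,\mathbb G_n^{*B})$ converges weakly on this union to independent bridges $(\mathbb G_0,\ldots,\mathbb G_B)$.

Almost surely $\hat\Sigma\to\Sigma$ and $\ker\Sigma\subset\ker\hat\Sigma$. The ranks thus agree eventually, and $\hat\Sigma^{-1/2}\to\Sigma^{-1/2}$. It follows that $Cov_{P_n^{*b}}(\hat g,f)\to P(\bar gf)$ in probability, uniformly in $f\in\mathcal F$.

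We argue by induction on $b$, keeping all convergences joint with the empirical processes. By the induction hypothesis, scale invariance and the continuous mapping theorem, $a_b$ converges to $a_b(Y_1,\ldots,Y_{b-1})$. With probability tending to one, \eqref{tilt} then gives
$$\sqrt n(Q_b-\hat P_n)f=\mathbb G_n^{*b}f+(a_b-\mathbb G_n^{*b}\hat g)^\top Cov_{P_n^{*b}}(\hat g,f).$$
This converges in $\ell^\infty(\mathcal F)$ to $f\mapsto\mathbb G_bf+(a_b-\mathbb G_b\bar g)^\top P(\bar gf)$, which is uniformly continuous. The map $f\mapsto P(\bar g_jf)$ is the Bochner mean of $(\mathbb G\bar g_j)\mathbb G$, so $\psi_P'$ sends it to $E[\mathbb G\bar g_j\,\mathbb G\varphi]=\sigma u_j$. The functional delta method (\citealp{vdv}, Theorem 20.8), applied jointly to $\hat P_n$ and $Q_b$, gives
$$\sqrt nD_b/\sigma\Rightarrow a_b^\top u+\mathbb G_b(\varphi/\sigma-u^\top\bar g).$$
The last term is $N(0,1-\omega)$ and is independent of the seed and the other bridges. Finally, $Z_0=\mathbb G_0\varphi/\sigma$. \qed

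\section{Proofs of Theorems \ref{strict} and \ref{large}}\label{app:strict}

We use the i.i.d.\ features $g_j(x)=\cos(\xi_j^\top x+\beta_j)$, with $\xi_j\sim N(0,I_d)$ and $\beta_j$ uniform on $[0,2\pi]$, drawn independently of each other and of the data. Let $\omega_k$ be the value of $\omega$ for the first $k$ features. For each regular problem,
\begin{equation}
\omega_k\uparrow1\ \text{ almost surely},\qquad\mathbb P(\omega_1>0)>0.\label{features}
\end{equation}
Indeed, the pairs $(\xi_j,\beta_j)$ are almost surely dense. If $f\in L^2(P)$ is orthogonal to all the $g_j$, then $f\,dP$ has zero Fourier transform, so $f=0$. This gives the first claim. If $\omega_1=0$ almost surely, then almost surely every $g_j$ is orthogonal to $\varphi$, which contradicts the first claim.

\begin{proof}[Proof of Theorem \ref{strict}]
Take $k=1$. By \eqref{features}, it suffices to find a rule that gives $ER<E\chi_B$ and $Eh(tR/\sqrt B)>1-\alpha$ in \eqref{model} for every $u\in[-1,1]\setminus\{0\}$.

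Start from i.i.d.\ standard normal $a_b$. Then the $(a_b,Y_b)$ are i.i.d.\ standard normal pairs with correlation $u$, and $R\sim\chi_B$. The operator $Tf(v)=E[f(a_1)|Y_1=v]$ multiplies the Hermite polynomial $He_j$ by $u^j$. Bounded functions are dense in every closed subspace of finite codimension in $L^2(N(0,1))$. So, for any $\eta>0$, there are bounded functions $p$ and $q$ within $\eta$ of $He_4$ and $He_2$, and orthogonal to all polynomials of degree at most $3$ and $1$, respectively. They satisfy
\begin{equation}
\|Tp-u^4He_4\|\leq\eta u^4,\qquad\|Tq-u^2He_2\|\leq\eta u^2.\label{mehler}
\end{equation}

Put $M=(Y_1^2-Y_2^2)/(Y_1^2+Y_2^2)$. For a constant $\lambda>0$, change the conditional density of $a_3$, relative to $N(0,1)$, to
$$1-\epsilon\big\{p(a_3)+\lambda q(a_3)(q(a_1)-q(a_2))M\big\}.$$
For small $\epsilon>0$ this is a positive probability density. Sampling from it by inversion defines a scale-invariant rule that meets the continuity condition of Proposition \ref{limit}.

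Let $F(Y)$ be either $R$ or $h(tR/\sqrt B)$. Conditioning on $Y$ and using \eqref{mehler}, we find that the change in $EF$ is $-\epsilon u^4(C_F+O(\eta))$, uniformly in $u$, where
$$C_F=E\big[\{He_4(Y_3)+\lambda He_2(Y_3)(Y_1^2-Y_2^2)M\}F(Y)\big],\qquad Y\sim N(0,I_B).$$
Since $F$ is radial, averaging over the angle of $(Y_1,Y_2)$ lets us replace $(Y_1^2-Y_2^2)M$ by $(Y_1^2+Y_2^2)/2$, and hence by $He_2(Y_1)+1$. Let $N(v)=EF(\sqrt v\,Y)$. Differentiating the normal density in $v$ and using rotation invariance gives
$$E[He_2(Y_3)F]=\frac{2N'(1)}B,\qquad
E[He_2(Y_1)He_2(Y_3)F]=\frac13E[He_4(Y_3)F]=\frac{4N''(1)}{B(B+2)}.$$
Therefore
$$C_F=\frac{4(3+\lambda)}{B(B+2)}\{N''(1)+\gamma N'(1)\},\qquad\gamma=\frac{\lambda(B+2)}{2(3+\lambda)}.$$

In both cases $N'(1)>0$. For $F=R$ we have $N''(1)/N'(1)=-1/2$. For coverage we have $N(v)=\mathbb P(|t_B|\leq t\sqrt v)$, so $N''(1)/N'(1)=-\gamma_*$, where
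$$\gamma_*=\frac12+\frac{(B+1)t^2}{2(B+t^2)}\in\Big(\frac12,\frac{B+2}2\Big).$$
Choose $\lambda$ so that $1/2<\gamma<\gamma_*$. Then $C_F>0$ for width and $C_F<0$ for coverage. Taking first $\eta$ and then $\epsilon$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
Since $\alpha\leq0.15$, we have $z^2>2$. Fix $c\in[3/2,(1+z^2)/2)$, and take $B$ so large that $B'=B-c^2-2c\geq0$. We first show that, for large $B$, rule \eqref{rule} has limiting coverage above $1-\alpha$ for all $k\leq B/3$ and all $\omega>0$.

The upper bound in \eqref{sandwich} equals $(cx-v)+\zeta(v)-B\zeta(x)$. Since $\kappa\leq\omega/(1-\omega)$, we have $cx-v\leq c\omega x$. Since $\zeta(x)/x^2$ is decreasing, $\zeta(v)\leq\zeta(cx)\leq c^2\zeta(x)$. By \eqref{zeta}, $x=y+x^2/(1+x)\leq y+2\zeta(x)$ and $2\zeta(x)\geq y^2$. Hence
$$\log\Lambda\leq\frac{c\omega y-B'\zeta(x)}2\leq\omega^2\Theta(\tau),\qquad\Theta(\tau)=\frac{c\tau}2-\frac{B'\tau^2}4.$$
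By convexity, $\Lambda-1\leq\omega^2(e^\Theta-1)$. So it suffices to show that $\int(e^\Theta-1)d\mu_2<0$, a condition that involves neither $k$ nor $\omega$.

For fixed $\theta$ in the definition of $\mu_2$, we have $B\tau\to w:=z^2/\sin^2\theta$. Moreover, $B(1-\tau)^{B/2}|e^\Theta-1|$ is at most a constant times $(B\tau+B^2\tau^2)e^{-B\tau/2}$, which is bounded. Let
$$J(v)=1-h(z\sqrt v)=\frac2\pi\int_0^{\pi/2}e^{-vw/2}\,d\theta.$$
By bounded convergence,
\begin{align*}
B\int(e^\Theta-1)\,d\mu_2&\to\frac2\pi\int_0^{\pi/2}\Big(\frac{cw}2-\frac{w^2}4\Big)e^{-w/2}\,d\theta\\
&=-cJ'(1)-J''(1)=z\Phi'(z)\Big(c-\frac{1+z^2}2\Big)<0.
\end{align*}
The coverage claim thus holds for all $B$ at least some $B_0(c)$.

Now let $c_B\uparrow(1+z^2)/2$ slowly enough that $B\geq B_0(c_B)$ for all large $B$. For these $B$, use rule \eqref{rule} with $c=c_B$ and the first $k=\lfloor B/3\rfloor$ random features. By the coverage claim, Lemma \ref{width} and \eqref{features}, both strict inequalities of Theorem \ref{strict} hold. For the finitely many remaining $B$, use the procedure in the preceding proof.

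Finally, given the features, \eqref{model} and Lemma \ref{V} with $\kappa=\omega_k/(1-\omega_k)$ yield
$$ER^2=B(1-\omega_k)+\omega_kEA\leq B-\frac{3c_B\omega_k^2}{8-5\omega_k}.$$
By Jensen's inequality, \eqref{features} and the expansion of $t$,
$$L(\psi,P)\leq t\Big(1-\frac{c_B}{2B}\,E\frac{3\omega_k^2}{8-5\omega_k}\Big)=t\Big(1-\frac{1+z^2+o(1)}{4B}\Big)=z+o(1/B).$$
Conversely, concavity of $h$ gives $h(L(\psi,P))\geq Eh(tR/\sqrt B)>1-\alpha$, so $L(\psi,P)>z$.
\end{proof}

\end{document}
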